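# Worst-case error of nonconvex fused regression under orthogonal and Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fused LASSO; Nonconvex penalty; Worst-case risk; Alternating direction method of multipliers

**Abstract.** Nonconvex fused regression replaces both ℓ₁ terms of the fused LASSO (FLASSO) by a concave penalty. We determine what this gains in the worst case over vectors in $\mathbb R^p$ with at most $g$ nonzero entries and $s$ jumps, where $4\le s\le g$. The design is orthogonal, or isotropic Gaussian with enough observations. The error is the larger of the squared estimation and prediction errors.

With SCAD, MCP or capped ℓ₁ of fixed shape, optimally tuned global minimizers have error of order $\sigma^2\sqrt{sg}\log(ep/g)$, as does the FLASSO, and no stationary point has a better order. With ℓ_q the order is $\sigma^2s(g/s)^{q/2}\log(ep/g)$. For orthogonal designs and deterministic tuning, we find the exact constants as $s$, $g/s$ and $p/g$ diverge. SCAD has the same constant as the FLASSO if and only if $a\ge3$. We also show that the ADMM of Xiu et al. (2019), as printed, targets a different objective, and we determine for which ADMM parameters its global minimizers are rate optimal.

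## 1. Introduction

Consider the linear model $y=X\beta^*+\epsilon$, with $X\in\mathbb R^{n\times p}$ and $\epsilon\sim N(0,\sigma^2I)$. When $\beta^*$ is sparse and piecewise constant, a standard estimator is the FLASSO of Tibshirani et al. (2005). It penalizes $\|\beta\|_1$ and $\|D\beta\|_1$, where $(D\beta)_i=\beta_{i+1}-\beta_i$. To reduce its bias, Xiu et al. (2019) proposed
$$\min_\beta\ \tfrac12\|y-X\beta\|^2+\Phi_{\tau_1}(\beta)+\Phi_{\tau_2}(D\beta),\tag{1}$$
where $\Phi$ is ℓ_{1/2}, SCAD, MCP or capped ℓ₁. They gave an ADMM with parameters $\mu_1,\mu_2$, and left open both the statistical theory and the choice of these parameters.

Their ADMM calls the thresholding rule of $\Phi$ at level $\tau_j/\mu_j$. For the last three penalties this changes the objective, so $\mu_1$ and $\mu_2$ are part of the estimator. We therefore ask how the best attainable accuracy depends on $\Phi$, $\mu_1$ and $\mu_2$. The answer has three parts.

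1. For orthogonal designs, and Gaussian designs with $n$ large enough, we find the worst-case order of the error of optimally tuned global minimizers for all $\mu_1,\mu_2\ge1$. It depends on $\mu_2$ but not on $\mu_1$.
2. Under the same designs, we construct one signal on which all stationary points of (1) with SCAD, MCP or capped ℓ₁, for all tunings, have error at least of the FLASSO's worst-case order.
3. For orthogonal designs and deterministic tuning, we find the exact asymptotic constants in a sparse regime. The usual SCAD with $a=3.7$ gains nothing over the FLASSO to first order.

Sections 2 and 3 cover earlier work and notation. Section 4 states the results, Section 5 compares penalties and parameters, and Section 6 concludes. The theorems are proved in the Appendix.

## 2. Related work

For sparsity alone, concave penalties are well understood. Fan and Li (2001) proved an oracle property, Zhang and Zhang (2012) analyzed global minimizers, and Loh and Wainwright (2015) analyzed stationary points. Zhang et al. (2017) constructed a design on which separable penalties have some bad local minimizer. In Theorem 4.3 below, every stationary point is bad, even for $X=I$.

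Total variation denoising is nearly optimal when the jumps are well spaced (Lin et al., 2016; Guntuboyina et al., 2020). The closest work to ours is Fan and Guan (2018). Without spacing, they proved the lower bound $c\sigma^2\sqrt{sp}/\log^5p$ for total variation, and showed that an ℓ₀ fusion penalty attains $\sigma^2s\log(ep/s)$. The case $g=p$ of our lower bound removes their logarithms and extends to nonconvex penalties. A related $\sqrt{sp}$ barrier for noiseless recovery is due to Cai and Xu (2015).

With both ℓ₁ terms, Rinaldo (2009) studied $X=I$. For Gaussian designs, possibly correlated, Wang et al. (2022, Theorem 4) obtained error $O(\sigma^2g\log(p\vee n))$ when $n\gtrsim g\log p$ and $s\le g$. For isotropic designs we improve both the error and the sample size.

Concave fusion penalties have also been studied by Jing et al. (2018) and Stokell et al. (2021). We know of no earlier matching worst-case bounds or exact constants for (1).

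Our proofs borrow the threshold level (4) from Zhang and Zhang (2012), and the counting of subtrees from tree approximation (Cohen et al., 2001).

## 3. Preliminaries

### 3.1. Notations and definitions

For integers $4\le s\le g\le p$, put
$$\Theta(g,s)=\{\beta\in\mathbb R^p:\|\beta\|_0\le g,\ \|D\beta\|_0\le s\},\qquad L=\log(ep/g).$$
We consider two designs.

- **(O)** $X^TX=I$.
- **(G)** The entries of $X$ are i.i.d. $N(0,1/n)$, independent of $\epsilon$.

The error is $\mathrm{Err}(\beta)=\max\{\|\beta-\beta^*\|^2,\|X(\beta-\beta^*)\|^2\}$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on the penalty family.

We use Gaussian concentration of Lipschitz functions about their mean or median. We also use the theorem of Gordon (1988): under (G), if $\Omega$ is a closed subset of the unit sphere and $z\sim N(0,I_p)$, then with probability at least $1-e^{-x^2/2}$,
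$$\inf_{u\in\Omega}\sqrt n\|Xu\|\ge\sqrt{n-1}-\mathbb E\sup_{u\in\Omega}\langle z,u\rangle-x .$$

### 3.2. The nonconvex penalty

A *concave penalty* is an even continuous function $\rho\ge0$ with $\rho(0)=0$ that is concave on $[0,\infty)$. It is subadditive and nondecreasing in $|t|$. For a vector $u$, put $\rho(u)=\sum_i\rho(u_i)$. For $t,x>0$ and $\|u\|_0\le N$, concavity gives
$$\rho(x)\min(1,t/x)\le\rho(t)\le\rho(x)\max(1,t/x),\tag{2}$$
$$\rho(u)\le N\rho(\|u\|/\sqrt N)\le\rho(x)\big(N+\sqrt N\|u\|/x\big).\tag{3}$$
The threshold of $\rho$ is
$$T(\rho)=\inf_{x>0}\{x/2+\rho(x)/x\}.\tag{4}$$

The *power* families are $\Phi_\tau(t)=\tau|t|^q$ with $0<q\le1$. The case $q=1$ gives the FLASSO. The *folded* families are $\Phi_\tau(t)=\tau^2f(|t|/\tau)$, with $\Phi_0=0$, $f(0)=0$ and $f$ as in Table 1.

**Table 1.** The folded families.

| Penalty | $f'(t)$ for $t>0$ | $K=\max f$ |
|---|---|---|
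| SCAD, $a>2$ | $\min\{1,(a-t)_+/(a-1)\}$ | $(a+1)/2$ |
| MCP, $a>1$ | $(1-t/a)_+$ | $a/2$ |
| Capped ℓ₁, $a>0$ | $1\{t<a\}$ | $a$ |

## 4. Main results

### 4.1. The objective of the algorithm

Let $\mathrm{shrink}_\Phi(t,\lambda)$ minimize $\frac12(x-t)^2+\Phi_\lambda(x)$. Algorithm 1 of Xiu et al. (2019) iterates
$$\alpha^+=\mathrm{shrink}_\Phi(\beta+w_1/\mu_1,\tau_1/\mu_1),\qquad\gamma^+=\mathrm{shrink}_\Phi(D\beta+w_2/\mu_2,\tau_2/\mu_2),$$
$$(X^TX+\mu_1I+\mu_2D^TD)\beta^+=X^Ty+\mu_1\alpha^+-w_1+D^T(\mu_2\gamma^+-w_2),$$
$$w_1^+=w_1-\mu_1(\alpha^+-\beta^+),\qquad w_2^+=w_2-\mu_2(\gamma^+-D\beta^+).$$
Define $\psi=\mu_1\Phi_{\tau_1/\mu_1}$, $\phi=\mu_2\Phi_{\tau_2/\mu_2}$ and
$$P(\beta)=\psi(\beta)+\phi(D\beta),\qquad F(\beta)=\tfrac12\|y-X\beta\|^2+P(\beta).$$
For power families, $F$ is the objective in (1). For folded families, this is so when $\mu_1=\mu_2=1$. In general a folded $\phi$ has slope $\tau_2$ at zero and maximum $K\tau_2^2/\mu_2$.

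For Lipschitz penalties, call $\beta$ *stationary* if
$$X^T(y-X\beta)=w_1+D^Tw_2\quad\text{for some }w_1\in\partial\psi(\beta),\ w_2\in\partial\phi(D\beta),\tag{5}$$
where $\partial$ is the coordinatewise Clarke subdifferential. All local minimizers are stationary.

**Proposition 4.1.** *For a folded family, the $\beta$-component of every fixed point of the algorithm is stationary for $F$. For SCAD and MCP, every stationary point arises in this way.*

*Proof.* At a fixed point, $\alpha=\beta$ and $\gamma=D\beta$, so the linear system becomes the equation in (5). The inclusions in (5) are the first-order conditions of the two shrinkage steps. For SCAD and MCP these steps are strictly convex problems, so the conditions are also sufficient. ∎

For example, take SCAD with $p=n=1$, $X=\tau_1=1$ and $y=3/2$. The only stationary point of (1) is $1/2$. For $\mu_1>2a$, the only fixed point has $\beta=3/2$.

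Such rescaling is familiar from plug-and-play ADMM (Venkatakrishnan et al., 2013). Exact proximal steps, as in Ma and Huang (2017), avoid it. Our concern is its statistical effect.

### 4.2. Risk analysis

Put
$$k=\begin{cases}s(g/s)^{q/2}&\text{for power families},\\ \max\{s,\sqrt{sg/\mu_2}\}&\text{for folded families},\end{cases}\qquad R=kL+s\log(ep/s).$$
For power families, and for bounded $\mu_2$, we have $R\asymp kL$.

**Theorem 4.2.** *Let $\mu_1,\mu_2\ge1$. Assume (O), or (G) with $n\ge CR$.*

*(i) There are deterministic $\tau_1,\tau_2$ such that, for each $\beta^*\in\Theta(g,s)$, with probability at least $1-Ce^{-cR}$, every $\beta$ with $F(\beta)\le F(\beta^*)$ has $\mathrm{Err}(\beta)\le C\sigma^2R$.*

*(ii) There is $\beta^*\in\Theta(g,s)$ such that, with probability at least $1-Ce^{-cR}$, simultaneously for all $\tau_1,\tau_2\ge0$, every global minimizer of $F$ has $\mathrm{Err}\ge c\sigma^2R$.*

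For the Lipschitz penalties with bounded $\mu_j$, the lower bound extends to all stationary points.

**Theorem 4.3.** *Let $\Phi$ be folded or ℓ₁, fix $\bar\mu\ge1$, and put $R_1=\sqrt{sg}\,L$. Assume (O), or (G) with $n\ge CR_1$. There is $\beta^*\in\Theta(g,s)$ such that, with probability at least $1-Ce^{-cR_1}$, for all $\tau_1,\tau_2\ge0$ and $\mu_1,\mu_2\in[1,\bar\mu]$, every stationary point of $F$ has $\mathrm{Err}\ge c\sigma^2R_1$. Here the constants may also depend on $\bar\mu$.*

For the exact constants, put $C_q=(4-2q)^{q/2}(q/2)^{q^2/(4-2q)}$ and
$$R^*=\begin{cases}C_q\,s(g/s)^{q/2}L&\text{for power families},\\ \min\big\{1,\sqrt{K/(2\mu_2)}\big\}\sqrt{sg}\,L&\text{for folded families}.\end{cases}$$

**Theorem 4.4.** *Assume (O), and let $\hat\beta$ be any measurable choice of global minimizer of $F$. Let $s\to\infty$, $p/g\to\infty$ and $s\log(ep/s)=o(kL)$, with $\mu_1,\mu_2\ge1$ allowed to vary. Then, with the infimum taken over deterministic tunings,*
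$$\inf_{\tau_1,\tau_2\ge0}\ \sup_{\beta^*\in\Theta(g,s)}\mathbb E\|\hat\beta-\beta^*\|^2=(1+o(1))\,\sigma^2R^*.$$

For model (1), the last growth condition simply says that $g/s\to\infty$.

The proofs have four parts:

1. bound the noise by a multiscale concave penalty (A.1);
2. compare that penalty with $P$ (A.2);
3. show that a tuning weak enough to keep the signal also fits the noise (A.3);
4. identify the extremal signal and noise patterns (A.4).

## 5. Comparison of penalties and selection of parameters

### 5.1. Comparison of penalties

Table 2 specializes Theorem 4.4 to model (1).

**Table 2.** Asymptotic worst-case risk divided by $\sigma^2\log(p/g)$, under (O), as $s,\ g/s,\ p/g\to\infty$.

| Penalty | Risk |
|---|---|
| FLASSO | $\sqrt{sg}$ |
| SCAD | $\min\{1,\sqrt{a+1}/2\}\sqrt{sg}$ |
| MCP | $\min\{1,\sqrt a/2\}\sqrt{sg}$ |
| Capped ℓ₁ | $\min\{1,\sqrt{a/2}\}\sqrt{sg}$ |
| ℓ_{1/2} | $3^{1/4}2^{-1/6}\,s^{3/4}g^{1/4}$ |

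Of the four nonconvex proposals, only ℓ_{1/2} improves the order. Under (O), least squares on the true segments has risk at most $(s+1)\sigma^2$. Theorem 4.3 therefore rules out a uniform oracle bound for the other three when $g/s\to\infty$. The hard signals have closely spaced jumps, so this does not contradict gains observed on particular signals.

### 5.2. Selection of parameters

Under (O), the minimax risk on $\Theta(g,s)$ has order $\sigma^2s\log(ep/s)$. The upper bound is Theorem 3.2 of Fan and Guan (2018). The lower bound holds because the class contains all $\lfloor s/2\rfloor$-sparse vectors (Birgé and Massart, 2001).

By Theorem 4.2, for $\mu_1,\mu_2\ge1$, tuned global minimizers with a folded penalty attain this order if and only if
$$\mu_2\gtrsim\frac gs\left(\frac{\log(ep/g)}{\log(ep/s)}\right)^2 .$$
In particular, $\mu_2=g/s$ always suffices, whatever the value of $\mu_1$.

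## 6. Conclusion and future work

A fusion penalty needs a steep slope at zero to suppress long, low fluctuations of the noise. It also needs a low maximum to keep short segments. A folded penalty of fixed shape ties the maximum to the squared slope, and so inherits the FLASSO's worst-case order. The parameter $\mu_2$ breaks this tie.

Our upper bounds use tunings that depend on $(g,s,\sigma)$ and apply to points with $F(\beta)\le F(\beta^*)$. We do not prove that the ADMM reaches such a point. Adaptive tuning and exact constants under (G) also remain open.

## Appendix. Proofs

By rescaling, take $\sigma=1$. Write $v=\beta-\beta^*$ and $\xi=X^T\epsilon$. Up to an additive constant,
$$F(\beta)=\tfrac12\|Xv\|^2-\langle\xi,v\rangle+P(\beta).$$
We have $\xi=\nu z$ with $z\sim N(0,I_p)$, where $\nu=1$ under (O) and $\nu=\|\epsilon\|/\sqrt n$ under (G). Under (G) we work on the event $1/2\le\nu\le2$, which has probability at least $1-2e^{-cn}$. For a fixed $u$, we also have $\|Xu\|\le2\|u\|$ with probability at least $1-e^{-n/2}$.

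Put
$$m=\lceil g/k\rceil,\qquad\theta=\sqrt{L/m},\qquad h=\sqrt{R/s},\qquad\kappa=L^{-1/2}+s\log(ep/s)/R\le2 .$$
Then $kL/2\le g\theta^2\le kL$. Fix a partition of $\{1,\dots,p\}$ into intervals with lengths in $[m/2,m]$, called *blocks*. Define
$$\omega_M(t)=\sum_{j\ge0:\,2^j\le M}\min(1,2^{j/2}|t|),$$
$$\psi_0(t)=\theta\min(|t|,\theta),\qquad\phi_0(t)=L\min(1,|t|/\theta)+\kappa^{-1}\omega_m(t),$$
and $P_0(u)=\psi_0(u)+\phi_0(Du)$.

### A.1. Noise inequalities

**Lemma A.1.** *Let $J$ be an interval of at most $M$ indices. There is a function $Z_J\ge0$ of $(z_i)_{i\in J}$ with $\mathbb Ee^{c_0Z_J}\le C$ such that, for all $u\in\mathbb R^J$ and $\delta\in(0,1]$,*
$$\langle z,u\rangle\le\delta\|u\|^2+C\delta^{-1}\{\omega_M(Du)+Z_J\},\tag{6}$$
$$\langle z,u\rangle\le\sqrt{MZ_J}\;V_J(u),\qquad V_J(u):=\min_{i\in J}|u_i|+\|Du\|_1.\tag{7}$$
*The constants are absolute.*

*Proof.* Bisect $J$ recursively into nearly equal parts. Each resulting interval $I$ with $|I|\ge2$ carries a unit Haar vector. Together with the constant vector, these form an orthonormal basis. Let $z_I,u_I$ be the Haar coefficients, and let $\bar z$ be the coefficient of $z$ on the constant vector.

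Let $\mathrm{TV}_I$ be the variation of $u$ inside $I$. Then $|u_I|\le\frac12\sqrt{|I|}\,\mathrm{TV}_I$. Put $b_I=\min(1,\frac12\sqrt{|I|}\,\mathrm{TV}_I)$. Summing level by level gives $\sum_Ib_I\le\omega_M(Du)$. Treating $b_I=1$ and $b_I<1$ separately gives
$$z_Iu_I-\delta u_I^2\le b_I(1+z_I^2)/\delta .$$

Since $b_I$ does not increase from parent to child, each set $\{I:b_I>r\}$ is a rooted subtree, possibly empty. Integrating over $r\in(0,1)$ gives
$$\sum_Ib_I(z_I^2-10)\le Y:=\max_{\mathcal T}\sum_{I\in\mathcal T}(z_I^2-10),$$
where the maximum is over such subtrees. At most $4^N$ of them have $N$ nodes, so $\mathbb Ee^{Y/4}\le\sum_{N\ge0}(4\sqrt2e^{-5/2})^N\le2$. This proves (6) whenever $Z_J\ge\bar z^2+Y$.

Let $W$ be the largest absolute sum of $z$ over a subinterval of $J$. Summation by parts, starting from an index that minimizes $|u_i|$, gives $\langle z,u\rangle\le WV_J(u)$. Doob's inequality gives $\mathbb P(W>x\sqrt M)\le2e^{-x^2/8}$. Take $Z_J=\bar z^2+Y+W^2/M$. ∎

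**Lemma A.2.** *There is $U\ge0$ with $\mathbb Ee^{cU}\le e^{Ck}$ such that, for all $u\in\mathbb R^p$ and $\delta\in(0,1]$,*
$$\langle z,u\rangle\le\delta\|u\|^2+C\delta^{-1}\{P_0(u)+U\}.$$

*Proof.* Let $U=\sum_JZ_J1\{Z_J>2L/c_0\}$, summed over the blocks. There are at most $2p/m$ terms, and they are independent. Hence
$$\mathbb Ee^{c_0U/2}\le(1+Ce^{-L})^{2p/m}\le e^{Ck}.$$

On a block with $Z_J>2L/c_0$, use (6). On any other block, use (7) if $V_J\le\theta$, and (6) otherwise. Since $\sqrt{mL}=L/\theta$, both cases give (6) with $Z_J$ replaced by $L\min(1,V_J/\theta)$. This quantity is at most $2\psi_0(u1_J)$ plus the sum of $L\min(1,|(Du)_i|/\theta)$ over the edges inside $J$. Summing over blocks finishes the proof. ∎

### A.2. The upper bound

A folded penalty satisfies $\mu\Phi_{\tau/\mu}(t)\asymp\min(\tau|t|,\tau^2/\mu)$. Hence, for $A,\mu\ge1$ and $x>0$,
$$\mu\Phi_{\tau/\mu}(x)\le Ax^2\quad\Longrightarrow\quad\tau\le CA\sqrt\mu\,x.\tag{8}$$

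**Lemma A.3.** *(i) If $\phi(h)\ge Ah^2$, then $\phi\ge c\min(A,\sqrt A)\,\phi_0$.*

*(ii) If $A\ge1$, $x>0$ and $\phi(x)\le Ax^2$, then $\phi(x\sqrt{s/g})\le CAx^2s/k$.*

*Proof.* For a power family, $h^{2-q}\theta^q\ge cL$, so $\phi(t)\ge cAL|t/\theta|^q$. Also $\omega_m(t)\le CL^{q/2}|t/\theta|^q$ and $\kappa^{-1}\le\sqrt L$. This gives (i). Part (ii) follows from homogeneity.

For a folded family, the hypothesis of (i) gives $\tau_2^2/\mu_2\ge cAh^2$. Since $\sqrt{\mu_2}\,h\theta\ge L/\sqrt2$,
$$\phi(t)\ge c\min(A,\sqrt A)\min(L|t|/\theta,h^2).$$
Now use $h^2\ge L$ and $\omega_m(t)\le C\min\{\sqrt L|t|/\theta,\log(ep/s)\}$. For (ii), use (8) and $\phi(x\sqrt{s/g})\le\min\{\phi(x),\tau_2x\sqrt{s/g}\}$. ∎

Let $P_S(v)$ be the part of $P(v)$ indexed by the nonzero entries of $\beta^*$ and $D\beta^*$. By subadditivity, $F(\beta)\le F(\beta^*)$ implies
$$\tfrac12\|Xv\|^2+P(v)\le\langle\xi,v\rangle+2P_S(v).\tag{9}$$
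If $\psi(\theta)\le A\theta^2$ and $\phi(h)\le Ah^2$, then (3) gives, for every $v$,
$$P_S(v)\le2AR+3A\sqrt R\,\|v\|.\tag{10}$$

*Proof of Theorem 4.2(i).* Let $A$ be a large constant, and tune so that $\psi(\theta)=A\theta^2$ and $\phi(h)=Ah^2$. By (2) and Lemma A.3, $P\ge c\sqrt A\,P_0$. We first show that, with high probability, (9) implies
$$\|v\|^2\le4\|Xv\|^2+P_0(v).\tag{11}$$
This is trivial under (O), so assume (G).

Let $\Lambda=c_1n\ge R$ and $\Omega=\{u:\|u\|^2=\Lambda,\ P_0(u)\le\Lambda\}$. Lemma A.2 gives $\mathbb E\sup_\Omega\langle z,u\rangle\le C\Lambda$. For a small absolute $c_1$, Gordon's theorem then gives $\|Xu\|\ge\|u\|/2$ on $\Omega$, with probability at least $1-e^{-cn}$.

We may assume $P_0(v)<\|v\|^2$. It suffices to show that $u=\lambda v$ lies in $\Omega$, where $\lambda=\sqrt\Lambda/\|v\|$. If $\lambda\ge1$, then $P_0(u)\le\lambda P_0(v)\le\Lambda$. If $\lambda<1$, note that (9) gives
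$$P(v)\le\tfrac12\|\epsilon\|^2+2P_S(v)\le2n+2P_S(v).$$

- For a power family, homogeneity gives $P(u)\le2n+2P_S(u)$, and (10) applies to $u$.
- For a folded family, (8) gives $\max\psi\le CA^2\theta^2$ and $\max\phi\le CA^2h^2$. Hence $P(u)\le P(v)\le2n+CA^2R$.

In both cases $P(u)\le3n$ once $n/R$ is large in terms of $A$. For large $A$ this gives $P_0(u)\le\Lambda$, which proves (11).

With probability at least $1-e^{-R}$ we have $U\le CR$. Combining (9)–(11) with Lemma A.2 at $\delta=1/128$ gives
$$\tfrac14\|Xv\|^2+\tfrac1{32}\|v\|^2+(c\sqrt A-C)P_0(v)\le CA^2R .$$
Taking $A$ large finishes the proof. ∎

### A.3. The lower bounds

For $r>0$, put $\theta_r=\sqrt{r/g}$, $h_r=\sqrt{r/s}$ and $b=\lfloor s/4\rfloor$. Let $\beta^*$ consist of a plateau of $\lfloor g/4\rfloor$ entries $\theta_r$, one zero, $b$ pairs $(h_r,0)$, and then zeros. Then $\beta^*\in\Theta(g,s)$ and $\|\beta^*\|^2\le r/2$. We work on the event
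$$\|X\beta^*\|\le2\|\beta^*\|,\qquad\langle\xi,\beta^*\rangle\le r.\tag{12}$$
It fails with probability at most $e^{-cr}$, plus $Ce^{-cn}$ under (G).

Let $\eta=2^{-10}$. Call a nonzero entry of $\beta^*$ or $D\beta^*$ *bad* if its error exceeds half its absolute value. If $\mathrm{Err}(\beta)\le\eta r$, then at most $4\eta g$ plateau entries, $4\eta s$ spikes and $16\eta s$ jumps of size $h_r$ are bad.

**Lemma A.4.** *On (12), if a global minimizer has $\mathrm{Err}\le\eta r$, then $g\psi(\theta_r)+s\phi(h_r)\le48r$.*

*Proof.* Expanding $2F(\beta^*+v)\le F(0)+F(\beta^*+2v)$ cancels the term $\langle\xi,v\rangle$ and gives
$$2P(\beta^*+v)-P(\beta^*+2v)\le\|Xv\|^2+\tfrac12\|X\beta^*\|^2+\langle\xi,\beta^*\rangle\le3r.$$
For a concave penalty $\rho$, the quantity $2\rho(x+e)-\rho(x+2e)$ is always at least $-\rho(x)$, by subadditivity. It is at least $\rho(x)$ when $|e|\le|x|/2$, by concavity. The left side above is therefore at least
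$$(\lfloor g/4\rfloor-8\eta g)\psi(\theta_r)+(b-8\eta s)\psi(h_r)+(2b-1-32\eta s)\phi(h_r),$$
where the $-1$ accounts for the jump of size $\theta_r\le h_r$. This is at least $\{g\psi(\theta_r)+s\phi(h_r)\}/16$. ∎

**Lemma A.5.** *Assume (O), or (G) with $n\ge CkL$. With probability at least $1-Ce^{-ckL}$, there is a vector $u$ equal to $\pm\theta_r$ on each of at most $k$ blocks, and zero elsewhere, such that*
$$\|u\|_0\le g,\qquad\|Xu\|\le2\sqrt r,\qquad\langle\xi,u\rangle\ge c\sqrt{rkL}.$$

*Proof.* Let $N$ be the number of blocks and $j=\lfloor g/m\rfloor\in[k/4,k]$. Choose the $j$ blocks with the largest values of $|J|^{-1/2}|\sum_{i\in J}z_i|$, with matching signs.

The sum of these $j$ values is $\sqrt j$-Lipschitz in $z$. Splitting the blocks into $j$ groups and using $N/j\ge p/g$ shows that its mean is at least $cj\sqrt L$. Concentration gives the last inequality. Under (G), the middle one follows from a union bound over the $2^j\binom Nj\le e^{CkL}$ candidates for $u$. ∎

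*Proof of Theorem 4.2(ii).* Take $r=c_2kL$, and suppose that a global minimizer has $\mathrm{Err}\le\eta r$. By Lemmas A.4 and A.3(ii), the vector $u$ of Lemma A.5 satisfies
$$P(u)\le g\psi(\theta_r)+2k\phi(\theta_r)\le Cr .$$
Then $F(\beta)\le F(\beta+u)$ gives
$$cr/\sqrt{c_2}\le\langle\xi,u\rangle\le\langle Xv,Xu\rangle+\tfrac12\|Xu\|^2+P(u)\le Cr,$$
which is false for small $c_2$. Hence $\mathrm{Err}\ge ckL$, on an event that does not depend on the tuning.

If $kL<s\log(ep/s)$, apply the same argument to $\Theta(s,s)\subset\Theta(g,s)$. For that class, $kL$ becomes $s\log(ep/s)$. ∎

*Proof of Theorem 4.3.* Use $k=\sqrt{sg}$ and $r=c_2kL$. Suppose that a stationary point has $\mathrm{Err}\le\eta r$. In (5) we have $\|w_j\|_\infty\le\tau_j$. Pairing (5) with $\beta^*$ gives
$$\langle w_1,\beta^*\rangle+\langle w_2,D\beta^*\rangle=\langle\xi,\beta^*\rangle-\langle Xv,X\beta^*\rangle\le3r.$$
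Put $\lambda_1=\tau_1\sqrt{gr}$ and $\lambda_2=\tau_2\sqrt{sr}$. The $j$th term on the left is always at least $-\lambda_j$. Entries that are not bad contribute nonnegatively.

Let $C'$ be large, depending on $\Phi$ and $\bar\mu$. If $\lambda_1\ge C'r$, then $\psi$ has slope at least $3\tau_1/4$ on $(0,2\theta_r)$, so
$$\langle w_1,\beta^*\rangle\ge\tau_1\theta_r\big(\tfrac34\lfloor g/4\rfloor-7\eta g\big)-4\eta s\tau_1h_r\ge\lambda_1/32 .$$
Likewise, if $\lambda_2\ge C'r$, then
$$\langle w_2,D\beta^*\rangle\ge\tau_2h_r\big(\tfrac32b-28\eta s-1\big)\ge\lambda_2/32 .$$
In all cases it follows that $\lambda_1+\lambda_2\le Cr$. Pairing (5) with the vector $u$ of Lemma A.5 now gives
$$cr/\sqrt{c_2}\le\langle\xi,u\rangle\le2r+\lambda_1+2\lambda_2\le Cr,$$
which is false for small $c_2$. ∎

### A.4. The exact constants

Assume the hypotheses of Theorem 4.4. Then $R\sim kL\asymp R^*$, $s=o(k)$, $\kappa\to0$ and $m\to\infty$. Set $q=1$ for folded families. Define
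$$T_1=T(\psi),\qquad T_2=T(\phi(2\,\cdot)),\qquad H(t)=\phi(t)\{2+4\psi(t)/t^2\},$$
$$\bar H=\frac L{R^*}\Big(\frac{gT_1^2}{q/2}\Big)^{q/2}\Big(\frac{sT_2^2}{1-q/2}\Big)^{1-q/2}.$$
By the weighted AM–GM inequality,
$$gT_1^2+sT_2^2\ge R^*\bar H/L.\tag{13}$$
Each $T_j$ is proportional to a positive power of $\tau_j$, and each penalty increases with $\tau_j$. Call a sequence of tunings *balanced* if $T_1\asymp\theta$ and $T_2\asymp h$. Constants below may depend on the constants in these relations and on a fixed $\delta$.

Let $\rho$ be a concave penalty with $T=T(\rho)>0$, and let $\delta\in(0,1)$. Then
$$T^2/2\le\rho(T)\le T^2,\qquad x/2+\rho(x)/x\le(1+\delta)T\ \text{ for some }x\in[\delta T,T].\tag{14}$$
The first inequality is (4) at $x=T$. It gives $x/2+\rho(x)/x\ge T+(x-T)^2/(2x)$ for $x>T$, so the infimum in (4) may be restricted to $x\le T$. The other two claims follow because $\rho(x)/x$ is nonincreasing.

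**Lemma A.6.** *For balanced tunings:*

*(i) $\psi(\theta)\asymp\theta^2$, $\phi(h)\asymp h^2$, $\phi(\theta)\asymp L$, $\omega_m\le C\kappa\phi$, and $\phi(t)\le Cm\{\psi(t)+t^2\}$ for all $t$.*

*(ii) $\inf_{t>0}H(t)\ge(1-o(1))\bar H$. For each fixed $\delta\in(0,1)$, some $t\asymp\theta$ has $H(t)\le(1+\delta)\bar H$.*

*Proof.* The first four claims in (i) follow from (14), (2) and Lemma A.3.

*Power families.* The last claim in (i) holds because $\phi/\psi\asymp m$. For $q=1$ we have $T_1=\tau_1$, $T_2=2\tau_2$ and $H(t)=2\tau_2t+4\tau_1\tau_2$, which gives (ii). For $q<1$, differentiation gives
$$T_1=\frac{2-q}{2-2q}\{2(1-q)\tau_1\}^{1/(2-q)},$$
and the same formula for $T_2$ with $2^q\tau_2$ in place of $\tau_1$. The function $H$ is minimized where $t^{2-q}=4(1-q)\tau_1/q$, with value
$$\frac{2^{1-q}}{2-q}(2/q)^{q/(2-q)}\,T_1^qT_2^{2-q}=\bar H .$$

*Folded families.* We claim that
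$$T_2=2\tau_2\min\big\{1,\sqrt{K/(2\mu_2)}\big\}.$$
The inequality $\le$ follows from $\phi(t)\le\min(\tau_2|t|,K\tau_2^2/\mu_2)$. On the linear and flat pieces of $\phi$, the function $x/2+\phi(2x)/x$ is at least the stated value. On the quadratic piece of SCAD or MCP it is concave in $x$, so its infimum there is at an endpoint. This proves the claim.

Hence $\bar H=4\tau_2T_1$ and $\tau_2\asymp\sqrt{\mu_2}\,h\asymp m\theta$. The last claim in (i) follows from $\psi(t)+t^2/2\ge T_1|t|$. Next,
$$H(t)=4\,\frac{\phi(t)}t\Big\{\frac t2+\frac{\psi(t)}t\Big\},$$
so (14) gives the second part of (ii).

Finally, $\mu_2\theta/\tau_2\asymp s/k\to0$. For any fixed $A$, therefore, $\phi(t)\sim\tau_2t$ uniformly on $(0,A\theta]$, and $H\ge(1-o(1))\bar H$ there. For $t>A\theta$ we have $H(t)\ge2\phi(A\theta)\ge\bar H$ if $A$ is large. ∎

Put $\mathcal E(u)=\frac12\|u\|^2+P(u)+\phi(u_1)+\phi(u_p)$. For balanced tunings, single boundary terms are controlled by
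$$\phi(u_i)\le C(h^2+h\|u\|),\qquad h^2=R/s=o(R).\tag{15}$$

**Lemma A.7.** *Let the tunings be balanced, and fix $\delta\in(0,1)$.*

*(i) If $G$ is a deterministic union of $O(k)$ blocks, then $\mathbb E\sup_{\operatorname{supp}u\subset G}\{\langle z,u\rangle-\delta\mathcal E(u)\}=O(k)$.*

*(ii) If $\inf_tH(t)\ge(1+\delta)L$, then $\mathbb E\sup_u\{\langle z,u\rangle-(1-\delta')\mathcal E(u)\}=O(k)$ for some fixed $\delta'>0$.*

*Proof.* For (i), sum (6) over the blocks in $G$ and use $\omega_m\le C\kappa\phi$.

For (ii), let $M=Am$ with $A$ a fixed integer. Then $\omega_M\le C_A\omega_m\le o(1)\phi$. Let $u\ne0$ be supported in an interval $J$ of at most $M$ indices, and put $t=\|u\|_\infty$. By (2) and subadditivity,
$$\mathcal E(u)\ge\Big(\frac12+\frac{\psi(t)}{t^2}\Big)\|u\|^2+2\phi(t)\ge\sqrt{2H(t)}\,\|u\|.$$
Thus $N_J=\sup_u\langle z,u\rangle/\mathcal E(u)$, taken over such $u$, is $\{2(1+\delta)L\}^{-1/2}$-Lipschitz in $z$.

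Its median is $o(1)$, uniformly in $J$. To see this, work on an event $\{Z_J\le C\}$ of probability at least $3/4$, and note that $\mathcal E(u)\ge\phi(V_J)\ge cL\min(1,V_J/\theta)$. If $V_J\le\theta$, then (7) bounds the ratio by $C\sqrt{A/L}$. If $V_J>\theta$, then (6) bounds it by $2\delta_1+o(1)$ for every fixed $\delta_1>0$.

Concentration now gives $\mathbb P(N_J>1-2\delta')\le e^{-(1+\delta/2)L}$ eventually, for some $\delta'\in(0,1/4]$ depending only on $\delta$. On this exceptional event, (6) still gives $\langle z,u\rangle\le\frac12\mathcal E(u)+CZ_J$. Therefore
$$\langle z,u\rangle\le(1-2\delta')\mathcal E(u)+U_J,\qquad U_J=CZ_J1\{N_J>1-2\delta'\},$$
and $\mathbb EU_J=O(e^{-L})$ by Hölder's inequality.

For a general $u$, cut all edges in one residue class modulo $M$, and apply this bound to each piece. Cutting the edge $(i,i+1)$ raises the total of $\mathcal E$ by at most $\phi(u_i)+\phi(u_{i+1})$. Now average over the $M$ classes. The average increase is at most $2\phi(u)/M\le C\mathcal E(u)/A$, by Lemma A.6(i). The averaged sum of the $U_J$ has mean $O(e^{-L}p/m)=O(k)$. Taking $A\ge C/\delta'$ proves (ii). ∎

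*Proof of Theorem 4.4: upper bound.* Fix $\delta\in(0,1)$ and tune so that
$$gT_1^2=\tfrac q2(1+2\delta)R^*,\qquad sT_2^2=(1-\tfrac q2)(1+2\delta)R^*.$$
This tuning is balanced and has $\bar H=(1+2\delta)L$, so Lemma A.7(ii) applies. Take any sequence $\beta^*\in\Theta(g,s)$ and put $v=\hat\beta-\beta^*$. By (9), (10) and (15),
$$\mathcal E(v)\le C(R+U'),\qquad U'\ge0,\quad\mathbb EU'=O(k)=o(R).\tag{16}$$

For $0\le d<m$, let $G_2(d)$ be the set of indices within distance $d$ of an endpoint of a jump of $\beta^*$. It has at most $2sm$ elements, and at most $2s$ edges leave it. Each edge leaves $G_2(d)$ for at most one $d$. So for some $d$, the leaving edges satisfy $\sum(v_i^2+v_{i+1}^2)\le2\|v\|^2/m$. By (3), their cost is
$$\Gamma:=\sum\{\phi(v_i)+\phi(v_{i+1})\}\le C\big(sL+\sqrt{sL}\,\|v\|\big)=o_P(R).$$

Let $G_2=G_2(d)$, let $G_1=\operatorname{supp}\beta^*\setminus G_2$, and let $G_0$ contain the remaining indices. No edge joins $G_0$ to $G_1$. Put $v^{(j)}=v1_{G_j}$. Then $\mathcal E(v^{(j)})\le\mathcal E(v)+\Gamma=O_P(R)$. The set $G_1\cup G_2$ lies in a deterministic union of $O(k)$ blocks. By Lemma A.7(i), $\langle z,v^{(j)}\rangle\le o_P(R)$ for $j=1,2$.

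For $t\in[0,1]$, global optimality gives
$$(t-t^2/2)\|v^{(j)}\|^2\le t\langle z,v^{(j)}\rangle+P(\hat\beta-tv^{(j)})-P(\hat\beta).\tag{17}$$
For $j=0$ and $t=1$, the penalty difference is at most $-P(v^{(0)})+2\Gamma$. With (15), this gives $\mathcal E(v^{(0)})\le\langle z,v^{(0)}\rangle+o_P(R)$. Lemma A.7(ii) then yields $\|v^{(0)}\|^2=o_P(R)$.

For $j=1,2$, the cost does not increase on edges inside $G_j$ where $\beta^*$ has no jump. Also $\psi(v^{(2)})\le C(sL+\sqrt{sL}\,\|v\|)=o_P(R)$ by (3). Put $e_1=\|v^{(1)}\|/\sqrt g$, $e_2=\|v^{(2)}\|/\sqrt s$, $\rho_1=\psi$ and $\rho_2=\phi(2\,\cdot)$. By (17), subadditivity and (3), uniformly in $t$,
$$(t-t^2/2)e_j^2\le\rho_j(te_j)+o_P(T_j^2).$$
If $e_j>T_j$, take $t=x/e_j$ with $x$ from (14). This gives $e_j\le(1+\delta+o_P(1))T_j$. Hence
$$\|v\|^2\le(1+\delta)^2(1+2\delta)R^*+o_P(R).$$
By (16), the same bound holds in expectation with remainder $o(R)$. Let $\delta\downarrow0$.

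*Lower bound.* It suffices to consider a subsequence of tunings whose worst-case risk is at most $R^*$.

*Step 1: $T_1\le C\theta$ and $T_2\le Ch$.* Use the signal of A.3 with $r=4R^*/\eta$. By Markov's inequality, the hypotheses of Lemma A.4 hold with positive probability. Its conclusion is deterministic, and together with (4) it gives the claim.

*Step 2: $\bar H\ge(1-o(1))L$.* Suppose that $\bar H\le(1-2\delta)L$ along a subsequence, with $\delta\in(0,1/2)$ fixed. We have $\bar H\asymp L(T_1/\theta)^q(T_2/h)^{2-q}$. By Step 1, we can therefore increase $\tau_1,\tau_2$ to obtain balanced penalties $\tilde\psi\ge\psi$ and $\tilde\phi\ge\phi$ with $\bar H=(1-2\delta)L$. For these, choose $t\asymp\theta$ with $H(t)\le(1-\delta)L$, and put
$$\ell=\Big\lceil\frac{2\tilde\phi(t)}{t^2/2+\tilde\psi(t)}\Big\rceil\asymp m .$$
For any interval $J$ of length $\ell$,
$$\tfrac12\|t1_J\|^2+P(t1_J)\le\ell\{t^2/2+\tilde\psi(t)\}+2\tilde\phi(t)\le(1+o(1))\,t\sqrt{2(1-\delta)L\ell}.$$

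Fix $\lfloor p/\ell\rfloor\asymp ke^L$ disjoint intervals of this length. Let $N$ count those with $\sum_{i\in J}z_i\ge\sqrt{(2-\delta)L\ell}$. Then $N$ is binomial with mean at least $cke^{\delta L/2}/\sqrt L$, so $N/k\to\infty$ in probability. Let $u$ equal $t$ on these intervals and zero elsewhere. Then $\|u\|^2\asymp NL$, and $F(\hat\beta)\le F(\hat\beta+u)$ gives
$$\langle v,u\rangle\ge\langle z,u\rangle-\tfrac12\|u\|^2-P(u)\ge c\|u\|^2 .$$
Thus $\|v\|^2/R\to\infty$ in probability, a contradiction.

*Step 3: the extremal signal.* By Steps 1 and 2, the tunings are balanced. By (13), $gT_1^2+sT_2^2\ge(1-o(1))R^*$. Fix $\delta\in(0,1)$ and define $\beta^*\in\Theta(g,s)$ by
$$\beta_i^*=(1-\delta)\cdot\begin{cases}(-1)^iT_2,&i<s,\\ T_1,&s\le i\le g,\\ 0,&i>g.\end{cases}$$
Let $u=\hat\beta1_{[1,g]}$. Comparing $F(\hat\beta)$ with $F(\hat\beta-u)$ gives
$$\mathcal E(u)\le\langle\beta^*+z,u\rangle+\phi(u_1)+2\phi(u_g).$$
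By (4), $T_1|x|\le x^2/2+\psi(x)$ and $T_2|x|/2\le x^2/8+\phi(x)$. Moreover,
$$\sum_{i<s}(-1)^iu_i\le\tfrac12\sum_{i<s-1}|(Du)_i|+\|u\|,\qquad\sum_{i<s-1}(Du)_i^2\le4\sum_{i<s}u_i^2 .$$
These inequalities give $\langle\beta^*,u\rangle\le(1-\delta)\mathcal E(u)+T_2\|u\|$. With (15),
$$\delta\,\mathcal E(u)\le\langle z,u\rangle+C(h^2+h\|u\|).$$
Lemma A.7(i) now yields $\mathbb E\|u\|^2=O(k+h^2)=o(R)$. Therefore
$$\mathbb E\|\hat\beta-\beta^*\|^2\ge\mathbb E\|u-\beta^*\|^2\ge(1-\delta)^2(1-o(1))R^*.$$
Letting $\delta\downarrow0$ completes the proof. ∎

## References

Birgé, L., Massart, P., 2001. Gaussian model selection. J. Eur. Math. Soc. 3, 203–268.

Cai, J.-F., Xu, W., 2015. Guarantees of total variation minimization for signal recovery. Inf. Inference 4, 328–353.

Cohen, A., Dahmen, W., Daubechies, I., DeVore, R., 2001. Tree approximation and optimal encoding. Appl. Comput. Harmon. Anal. 11, 192–226.

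Fan, J., Li, R., 2001. Variable selection via nonconcave penalized likelihood and its oracle properties. J. Amer. Statist. Assoc. 96, 1348–1360.

Fan, Z., Guan, L., 2018. Approximate ℓ₀-penalized estimation of piecewise-constant signals on graphs. Ann. Statist. 46, 3217–3245.

Gordon, Y., 1988. On Milman's inequality and random subspaces which escape through a mesh in ℝⁿ. Lecture Notes in Math. 1317, 84–106.

Guntuboyina, A., Lieu, D., Chatterjee, S., Sen, B., 2020. Adaptive risk bounds in univariate total variation denoising and trend filtering. Ann. Statist. 48, 205–229.

Jing, B., Yang, G., Yu, X., Zhang, C.-H., 2018. Fused-MCP with application to signal processing. J. Comput. Graph. Statist. 27, 872–886.

Lin, K., Sharpnack, J., Rinaldo, A., Tibshirani, R.J., 2016. Approximate recovery in changepoint problems, from ℓ₂ estimation error rates. arXiv:1606.06746.

Loh, P.-L., Wainwright, M.J., 2015. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. J. Mach. Learn. Res. 16, 559–616.

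Ma, S., Huang, J., 2017. A concave pairwise fusion approach to subgroup analysis. J. Amer. Statist. Assoc. 112, 410–423.

Rinaldo, A., 2009. Properties and refinements of the fused lasso. Ann. Statist. 37, 2922–2952.

Stokell, B.G., Shah, R.D., Tibshirani, R.J., 2021. Modelling high-dimensional categorical data using nonconvex fusion penalties. J. R. Stat. Soc. Ser. B 83, 579–611.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J., Knight, K., 2005. Sparsity and smoothness via the fused lasso. J. R. Stat. Soc. Ser. B 67, 91–108.

Venkatakrishnan, S.V., Bouman, C.A., Wohlberg, B., 2013. Plug-and-play priors for model based reconstruction. Proc. IEEE GlobalSIP, 945–948.

Wang, F., Madrid Padilla, O.H., Yu, Y., Rinaldo, A., 2022. Denoising and change point localisation in piecewise-constant high-dimensional regression coefficients. Proc. AISTATS, PMLR 151.

Xiu, X., Liu, W., Li, L., Kong, L., 2019. Alternating direction method of multipliers for nonconvex fused regression problems. Comput. Statist. Data Anal. 136, 59–71.

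Zhang, C.-H., Zhang, T., 2012. A general theory of concave regularization for high-dimensional sparse estimation problems. Statist. Sci. 27, 576–593.

Zhang, Y., Wainwright, M.J., Jordan, M.I., 2017. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. Electron. J. Stat. 11, 752–799.
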